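\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,mathrsfs,a4}

\DeclareMathOperator{\CR}{\mathsf{CR}}
\DeclareMathOperator{\sign}{sign}
\def\Ex{\mathsf{E}}
\def\Pr{\mathrm{Prob}}
\def\ee{\mathsf{e}}
\def\Ab{\mathbf{A}} \def\Bb{\mathbf{B}} \def\Db{\mathbf{D}}
\def\Wb{\mathbf{W}} \def\Xb{\mathbf{X}} \def\Zb{\mathbf{Z}}
\def\ab{\mathbf{a}} \def\bb{\mathbf{b}} \def\eb{\mathbf{e}}
\def\ub{\mathbf{u}} \def\vb{\mathbf{v}} \def\wb{\mathbf{w}}
\def\xb{\mathbf{x}} \def\yb{\mathbf{y}} \def\zb{\mathbf{z}}
\def\ob{\mathbf{0}}
\def\sg{\boldsymbol{\sigma}} \def\tb{\boldsymbol{\tau}}
\def\bt{\boldsymbol{\beta}}
\def\SC{{\mathscr C}} \def\SV{{\mathscr V}}
\def\SF{{\mathscr F}} \def\SK{{\mathscr K}}
\def\SO{\mathcal{O}}

\newcommand{\fin}{\mbox{}~\hfill\mbox{$\Box$}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}
\newcommand{\prf}{\noindent{\em Proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
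\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How many factors does a minimax design vary? Dimension reduction for coverings of the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest covering radius of a two-point design in $[-1,1]^d$ is attained by varying one factor and leaving all the others at their central value. We ask what remains of this property for $n\geq2$ points. We prove that, whatever $d$, some optimal $n$-point design varies at most $4^n/2$ factors. Far fewer are needed if the size may grow by a constant factor: every $n$-point design is matched in covering radius by a design that has at most $7n$ points and varies at most $125\ln^2 n$ factors. For large $n$ and $d\geq 4\ln^2 n$, we show that this number of factors is optimal up to a factor $\SO(\ln\ln n)$, and that the optimal squared radius is $d-2\ln n+\Theta(\ln\ln n)$. In the same range, varying many factors at once is harmful: if each of the $n$ points is spread evenly over at least $s$ factors, then $\SO(1+n(\ln n)^{15/2}/s)$ points are enough to do as well.

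{\bf keywords} {Covering radius; Minimax design; Dimension reduction; Combinatorial discrepancy; Computer experiments; Space-filling design}
\end{abstract}

\section{Introduction and motivation}

This paper is about the structure of minimax designs in a hypercube of large dimension. A design is a finite collection of points, each of which assigns a level to $d$ factors. Its covering radius is the largest distance from a point of the domain to the design, and a minimax design \cite{JMY} makes this distance as small as its size $n$ allows.

Nogales G\'omez, Pronzato and Rendas \cite{NPR} construct incremental designs with small covering radius, and make two observations about the hypercube along the way. In their ten-dimensional example, the computed radius is always attained at a vertex. In their appendix, the optimal two-point design varies a single factor, the other $d-1$ being held at the center of their range. The second fact could be an accident of the case $n=2$, since a space-filling design is expected to explore every factor. We therefore ask: \emph{how many factors must an $n$-point design vary in order to be optimal, or nearly optimal, for the covering radius?}

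The answer is bounded independently of $d$. When near-optimality means that a constant factor may be lost in the number of points, and $d$ is large enough, it is $(\ln n)^{2+o(1)}$.

\paragraph{Background.}
Optimal coverings of a cube of dimension $d\geq3$ by equal balls are known for a few values of $n$ only. Jo\'os \cite{Joos} solves the case $d=4$, $n=8$, and reports the solutions of G.~and W.~Kuperberg for $d=3$, $n=2,3,4,8$, and for $d\geq4$, $n=4$. Entropy numbers \cite{Schutt} give the optimal radius up to a constant factor. This precision cannot separate designs when $\ln n\ll d$, because the center alone is then asymptotically optimal. In that range it is more informative to compare the numbers of points needed to reach a given radius.

For quantization and partial covering, Zhigljavsky and Noonan \cite{ZN} and Pronzato and Zhigljavsky \cite{PZ} obtain very good performance from designs shrunk towards the center, in particular from subsets of $\{-\delta,\delta\}^d$. These vary all the factors. An average-case relative of our problem is to maximize the mean, over the vertices, of the largest absolute value of $n$ normalized linear forms. For $n=d$, Steinerberger \cite{Steinerberger} shows that the maximum is equivalent to $\sqrt{2\ln n}$ and is approached by forms whose coefficients all have the same size. Albors et al.\ \cite{Albors} conjecture that two coordinates are enough when there are two forms. The worst case over the vertices belongs to combinatorial discrepancy theory \cite{Spencer}, from which we borrow several ideas. We have not found the question above in this literature.

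\paragraph{Claims and main ideas.}
We first show that all but $4^n/2$ factors can be removed from any design without increasing its covering radius (Theorem~\ref{Th:exact}). For each $n$, the covering problem in all large dimensions thus reduces exactly to the problem in one fixed dimension. The main result (Theorem~\ref{Th:main}) brings the number of factors down to $125\ln^2n$, at the price of multiplying the size by at most 7. It applies to an arbitrary design, so that it gives a comparison with the true optimum although the latter is unknown. The proof merges the factors at random and then repairs the points that the merging has damaged.

Two lower bounds complete the picture. A counting argument shows that a design with too few factors needs many more points (Theorem~\ref{Th:count}). A discrepancy argument shows that a point spread over $s$ factors is worth at most $1/s$ of a point, up to logarithmic factors (Theorem~\ref{Th:spread}). The constants are not optimized, and the results concern dimensions much larger than those in the examples of \cite{NPR}.

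\paragraph{Paper organization.}
Section~\ref{S:exact} treats reductions that keep the design size. Section~\ref{S:log} proves the main result and its incremental version. Section~\ref{S:lower} gives the lower bounds and their consequences for optimal designs. The longer proofs are in the appendix.

\paragraph{Basic definitions and notation.}
We work in $\SC_d=[-1,1]^d$, with vertex set $\SV_d=\{-1,1\}^d$; all radii must be halved for $[0,1]^d$. The norm $\|\cdot\|$ is Euclidean and $\sign(0)=1$. A design $\Zb_n=(\zb_1,\ldots,\zb_n)$ in $\SC_d$ may have repeated points. It is identified with the $n\times d$ matrix $(z_{ij})$, whose columns are the factors. A factor is \emph{active} when its column is not zero. We write
\[
\CR(\Zb_n)=\max_{\xb\in\SC_d}\min_i\|\xb-\zb_i\|\,,\qquad
\CR_{[\SV_d]}(\Zb_n)=\max_{\sg\in\SV_d}\min_i\|\sg-\zb_i\|\,,
\]
and $\CR_n^\star$ is the minimum of $\CR(\Zb_n)$. The center has covering radius $\sqrt d$. We measure the progress made on it by the \emph{gain} $G(\Zb_n)=d-\CR^2(\Zb_n)$ and by the \emph{vertex gain}
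\begin{equation}\label{GV}
G_V(\Zb_n)=d-\CR_{[\SV_d]}^2(\Zb_n)=\min_{\sg\in\SV_d}\max_i\left(2\sg^\top\zb_i-\|\zb_i\|^2\right)\ \geq\ G(\Zb_n)\,.
\end{equation}
Neither changes when inactive factors are added or deleted.

Three elementary facts will be used. First, $\ee^{G_V(\Zb_n)/2}\leq\sum_i\exp(\sg^\top\zb_i-\|\zb_i\|^2/2)$ at every vertex. Averaging over $\sg$ and using $\cosh t\leq\ee^{t^2/2}$ gives
\begin{equation}\label{2lnn}
G_V(\Zb_n)\leq 2\ln n\,.
\end{equation}
Second, for $g>0$ we have $g+\|\zb\|^2\geq2\sqrt g\,\|\zb\|$, so that
\begin{equation}\label{halfspace}
2\sg^\top\zb-\|\zb\|^2\geq g\quad\Longrightarrow\quad \zb\neq\ob\ \mbox{ and }\ \sg^\top\widetilde\zb\geq g\,,\quad\mbox{where }\widetilde\zb=\sqrt g\,\zb/\|\zb\|\,.
\end{equation}
Third,
\begin{equation}\label{round}
|x-z|\leq|\sign(x)-z|\qquad\mbox{for }|x|\leq1,\ |z|\leq1/2\,,
\end{equation}
and therefore $G=G_V$ for designs contained in $[-1/2,1/2]^d$.

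\section{Removing factors at constant design size}\label{S:exact}

Two similar columns can be replaced by their difference. This is the differencing step of Karmarkar and Karp \cite{KK} for number partitioning, and here it entails no loss. For a nonempty $I\subset\{1,\ldots,n\}$, denote by $\Zb_I$ the sub-design $(\zb_i)_{i\in I}$.

\begin{theorem}\label{Th:exact}
Let $\Zb_n$ be any design in $\SC_d$.

(i) There is a design $\Zb'_n$ in $\SC_d$ with at most $4^n/2$ active factors such that $\CR(\Zb'_I)\leq\CR(\Zb_I)$ for every $I$.

(ii) For any integer $k\geq n$, setting suitable columns of $\Zb_n$ to zero gives a design $\Zb''_n$ with at most $k$ active factors such that $\CR^2(\Zb''_I)\leq\CR^2(\Zb_I)+24\,nk\,2^{-k/n}$ for every $I$.
\end{theorem}

\prf (\textit{i}) Changing the sign of a column is an isometry of $\SC_d$, so we may assume that the first row is nonnegative. Partition $[-1,1]$ into $[-1,-1/2)$, $[-1/2,0)$, $[0,1/2]$ and $(1/2,1]$. If more than $4^n/2$ factors are active, two active columns $\vb$ and $\wb$ have $v_i$ and $w_i$ in the same interval for every $i$. Then $v_iw_i\geq0$, and $\ub=\vb-\wb$ satisfies $|u_i|\leq1/2$. Replace $(\vb,\wb)$ by $(\ub,\ob)$.

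Let $\xb\in\SC_d$ have coordinates $(a,b)$ for these two factors, and put $\sigma=\sign(a)$. By \eqref{round},
\[
(a-u_i)^2+b^2\leq(\sigma-u_i)^2+1=(\sigma-v_i)^2+(-\sigma-w_i)^2-2v_iw_i\,.
\]
Let $\xb'$ be $\xb$ with $(a,b)$ changed into $(\sigma,-\sigma)$. For every $i$, the distance from $\xb$ to the new $i$th point is at most $\|\xb'-\zb_i\|$. Hence no sub-design has its covering radius increased. The number of active factors has decreased, and we iterate.

(\textit{ii}) Suppose that $m>k$ factors are active. The $2^m$ sums of subsets of the active columns lie in a cube of $\mathbb{R}^n$ with side $m$. Cut it into $M^n<2^m$ equal cubes, where $M=\lceil2^{m/n}\rceil-1\geq2^{m/n}/2$. Two sums fall in the same cube. Their difference provides a nonempty set $J$ of active factors and signs $\sigma_j$ such that $|\sum_{j\in J}\sigma_jz_{ij}|\leq2m\,2^{-m/n}$ for all $i$. For any $\xb\in\SC_d$ and any $i$,
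\[
\sum_{j\in J}x_j^2\leq|J|\leq\sum_{j\in J}(\sigma_j-z_{ij})^2+4m\,2^{-m/n}\,.
\]
As in (\textit{i}), setting the columns in $J$ to zero increases each $\CR^2(\Zb_I)$ by at most $4m\,2^{-m/n}$. We iterate, each value of $m$ occurring at most once. With $\rho=2^{-1/n}\leq1-1/(2n)$, the total increase is at most $4\sum_{m>k}m\rho^m\leq4\rho^k(2nk+4n^2)\leq24\,nk\rho^k$.
\carre

\medskip
In particular, for every $d$ some optimal $n$-point design has at most $4^n/2$ active factors. There is thus a number $g_n$ such that
\[
\CR_n^\star=\sqrt{d-g_n}\qquad\mbox{for all }d\geq4^n/2\,.
\]
By (\textit{ii}), $\SO(n\ln(2n/\varepsilon))$ factors are enough to come within $\varepsilon\in(0,1)$ of the optimal squared radius. Both reductions apply simultaneously to all the prefixes of an ordered design.

\section{Reduction to $\SO(\ln^2n)$ factors}\label{S:log}

\begin{theorem}\label{Th:main}
Let $n\geq2$ and $d\geq125\ln^2n$. For any design $\Zb_n$ in $\SC_d$, there is a design $\Zb'$ in $\SC_d$, with at most $7n$ points and at most $125\ln^2n$ active factors, such that
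\[
\CR(\Zb')\leq\CR_{[\SV_d]}(\Zb_n)\leq\CR(\Zb_n)\,.
\]
\end{theorem}

When $d<125\ln^2n$, the design $\Zb_n$ already has few enough factors. Notice that $\Zb'$ covers the whole hypercube with the radius that $\Zb_n$ needs for the vertices alone. In the range of the theorem, the two covering problems therefore require the same number of points up to a factor 7, which gives a precise form to the role of the vertices observed in \cite{NPR}. The proof uses two lemmas.

\subsection{From the vertices to the hypercube}

A covering of the vertices may leave holes inside the hypercube. Two copies on disjoint sets of factors remove them all.

\begin{lemma}\label{L:double}
Let $\Wb$ be a design in $\SC_m$, and let $\Wb'$ be the design in $\SC_{2m}$ formed by the points $(\wb,\ob)$ and $(\ob,\wb)$, $\wb\in\Wb$. Then $G(\Wb')\geq G_V(\Wb)$.
\end{lemma}

\prf For $x\in[0,1]$ and $|w|\leq1$ we have $(x-w)^2-(1-w)^2=(1-x)(2w-1-x)\leq1-x^2$. By symmetry, $(x-w)^2\leq(\sign(x)-w)^2+1-x^2$ on $[-1,1]^2$. Take $(\xb,\xb')\in\SC_{2m}$ with, say, $\|\xb'\|\leq\|\xb\|$. Let $\sg$ be the vector of signs of $\xb$, and choose $\wb\in\Wb$ with $\|\sg-\wb\|^2\leq m-G_V(\Wb)$. Then
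\[
\|\xb-\wb\|^2+\|\xb'\|^2\leq\|\sg-\wb\|^2+m-\|\xb\|^2+\|\xb'\|^2\leq2m-G_V(\Wb)\,.
\]
\carre

\subsection{Random merging of factors}

We use the count sketch of \cite{CCF}. Draw labels $h_1,\ldots,h_d$ uniformly in $\{1,\ldots,k\}$ and signs $\epsilon_1,\ldots,\epsilon_d$ uniformly in $\{-1,1\}$, all independently. The \emph{sketch} of $\zb\in\SC_d$ is the vector $\yb\in\mathbb{R}^k$ with $y_b=\sum_{j:\,h_j=b}\epsilon_jz_j$. For $\tb\in\SV_k$ we have $\tb^\top\yb=\sg^\top\zb$, where $\sigma_j=\epsilon_j\tau_{h_j}$ defines a vertex of $\SC_d$ that does not depend on $\zb$. The linear terms in \eqref{GV} are thus reproduced exactly.

It remains to control the quadratic terms and to bring $\yb$ back into the hypercube. Let $\overline y$ be the point of $[-1,1]$ nearest to $y\in\mathbb{R}$. Put $H(y)=y^2$ for $|y|\leq1$, $H(y)=2|y|-1$ otherwise, and $T(\yb)=\sum_bH(y_b)$. A direct check gives
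\begin{equation}\label{huber}
2\tau\overline y-\overline y^2\geq2\tau y-H(y)\,,\qquad\tau=\pm1\,.
\end{equation}
The next lemma, proved in the appendix, is where the square of the logarithm comes from.

\begin{lemma}\label{L:sketch}
If $\zb\in\SC_d$ and $\|\zb\|^2\leq k/10$, the sketch $\yb$ of $\zb$ satisfies
$\Ex\{2^{T(\yb)-\|\zb\|^2}\}\leq\exp(3\|\zb\|^4/k)$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{Th:main}.}
Let $g=G_V(\Zb_n)$. If $g\leq0$ we take the center for $\Zb'$, so assume that $g>0$. By \eqref{halfspace}, replacing each $\zb_i$ such that $\|\zb_i\|^2>g$ by $\widetilde\zb_i\in\SC_d$ keeps the vertex gain at least equal to $g$. In view of \eqref{2lnn}, we may thus assume that $\|\zb_i\|^2\leq2\ln n$ for all $i$.

Take $k=\lceil54\ln^2n\rceil$, so that $2\ln n\leq k/10$. Let $\yb_i$ be the sketch of $\zb_i$, with the same labels and signs for all $i$. Put
\[
\Delta_i=T(\yb_i)-\|\zb_i\|^2\,,\qquad r_i=\max\{0,\lceil\Delta_i\rceil\}\,.
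\]
Since $2^{r_i}\leq1+2\cdot2^{\Delta_i}$, Lemma~\ref{L:sketch} gives $\Ex\{2^{r_i}\}\leq1+2\ee^{2/9}<7/2$. Fix labels and signs for which $\sum_i2^{r_i}\leq7n/2$, and let $r=\max_ir_i\leq\log_2(7n/2)$.

The loss $\Delta_i$ is compensated by a full factorial design on $r_i$ additional factors; a similar lifting is used in \cite{Albors}. Let $\Wb$ be the design in $\SC_{k+r}$ formed by the points
\[
(\overline\yb_i,\eb,\ob)\,,\qquad i=1,\ldots,n\,,\quad\eb\in\{-1,1\}^{r_i}\,.
\]
It has at most $7n/2$ points. Consider a vertex $(\tb,\tb')\in\SV_k\times\SV_r$ and the vertex $\sg\in\SV_d$ associated with $\tb$. Choose $i$ such that $2\sg^\top\zb_i-\|\zb_i\|^2\geq g$, and let $\eb$ consist of the first $r_i$ coordinates of $\tb'$. For this point of $\Wb$, the expression in \eqref{GV} equals
\[
2\tb^\top\overline\yb_i-\|\overline\yb_i\|^2+r_i\ \geq\ 2\tb^\top\yb_i-T(\yb_i)+\Delta_i\ =\ 2\sg^\top\zb_i-\|\zb_i\|^2\ \geq\ g\,,
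\]
where we used \eqref{huber}. Hence $G_V(\Wb)\geq g$. Lemma~\ref{L:double} now gives a design with at most $7n$ points and gain at least $g$, in dimension
\[
2(k+r)\leq108\ln^2n+2+2\log_2(7n/2)\leq125\ln^2n\qquad(n\geq2)\,.
\]
We complete it with inactive factors.
\carre

\subsection{Incremental designs}

In the setting of \cite{NPR}, the number of points is not known in advance. The factors can then be activated progressively.

\begin{corollary}\label{C:nested}
For every $d$ there is a sequence in $\SC_d$ whose prefixes $\Xb_n$ have the following two properties for all $n\geq2$: the active factors of $\Xb_n$ are among the first $125\ln^2n$, and $\CR(\Xb_{28n})\leq\CR_n^\star$.
\end{corollary}

\prf For each $j\geq1$ there is a design $\Bb_j$ with $7\cdot2^j$ points and $\CR(\Bb_j)\leq\CR_{2^j}^\star$ whose active factors are among the first $125\ln^2(2^j)$. Indeed, we take an optimal $2^j$-point design, apply Theorem~\ref{Th:main} if $d\geq125\ln^2(2^j)$, and repeat points as needed. Concatenate $\Bb_1,\Bb_2,\ldots$ The first $j$ blocks have $14(2^j-1)$ points. For $n\geq2$, the prefix $\Xb_n$ therefore meets $\Bb_j$ only if $2^j\leq n$, and $\Xb_{28n}$ contains the block for which $n\leq2^j<2n$.
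\carre

\section{Too few and too many factors}\label{S:lower}

\subsection{The cost of too few factors}

The following estimates come from the sphere-covering and random-covering arguments that are classical for covering codes \cite{CHLL}. The proof is in the appendix.

\begin{theorem}\label{Th:count}
Let $g\geq4$.

(i) If $\Zb_n$ has $k$ active factors and $G_V(\Zb_n)\geq g$, then
$n\geq\ee^{g/2}\max\{\sqrt g/2,\ \ee^{g^2/(17k)}\}$.

(ii) For every integer $m\geq g^2$, some design contained in $\{-\sqrt{g/m},\sqrt{g/m}\}^m$ has gain at least $g$ and at most $100\,m\sqrt g\,\ee^{g/2}$ points.
\end{theorem}

\subsection{The cost of spreading}

The size in Theorem~\ref{Th:count}(\textit{ii}) grows linearly with the number of factors. We show that this is essentially unavoidable. Counting nonzero coordinates would be meaningless here, since a tiny perturbation makes them all nonzero. We use a stable substitute.

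\begin{definition}{\bf (Spread)}
The spread of $\zb\neq\ob$ is $s(\zb)=(\sum_jz_j^2)^2/\sum_jz_j^4$, and $s(\ob)=+\infty$.
\end{definition}

The spread does not change when $\zb$ is shrunk towards the center. It equals $m$ when $\zb$ has $m$ nonzero coordinates, all with the same absolute value.

\begin{theorem}\label{Th:spread}
For any $d$ and any $g\geq6$, every design $\Zb_n$ in $\SC_d$ with $G_V(\Zb_n)\geq g$ satisfies
\[
\sum_{i=1}^n\frac1{s(\zb_i)}\ \geq\ \frac{\ee^{g/2-4}}{g^3\ln^2(2n)}\,.
\]
\end{theorem}

For the designs of Theorem~\ref{Th:count}(\textit{ii}), the sum is at most $100\sqrt g\,\ee^{g/2}$ whatever $m$. The bound is thus sharp up to a factor $\SO(g^{7/2}\ln^2n)$. The proof, given in the appendix, descends through the faces of the hypercube to an uncovered vertex.

\begin{remark}[Relation to discrepancy bounds]
For a design in $\{-\delta,\delta\}^d$ with $n\geq d$, Spencer's theorem \cite{Spencer} and \eqref{halfspace} give $G_V\leq K\ln(2n/d)$ for an absolute constant $K$. This is stronger than Theorem~\ref{Th:spread} when $n/d$ is bounded. For the same designs, Theorem~\ref{Th:spread} gives $G_V\leq2\ln(n/d)+\SO(\ln\ln n)$. The coefficient 2 is the same as in \eqref{2lnn}, which is what a comparison of design sizes requires. The theorem also allows points with arbitrary shapes and different spreads.
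\fin
\end{remark}

\begin{remark}[Partial covering]
In the proof of Theorem~\ref{Th:count}(ii), the factor $m$ comes only from a union bound over the vertices. A proportion $\alpha\in(0,1)$ of them can be covered, with the same radius, by $\lceil100\sqrt g\,\ee^{g/2}\ln(1/(1-\alpha))\rceil$ points of spread $m$, for any $m\geq g^2$. The cost of spreading is therefore due to the requirement that every vertex be covered.
\fin
\end{remark}

\subsection{Consequences for optimal designs}

\begin{corollary}\label{C:opt}
There are positive absolute constants $n_0$, $c$ and $C$ such that the following holds for $n\geq n_0$ and $d\geq4\ln^2n$.

(i) $d-2\ln n+\ln\ln n-2\ \leq\ (\CR_n^\star)^2\ \leq\ d-2\ln n+5\ln\ln n+13$.

(ii) Every design with at most $n\ln n$ points and covering radius at most $\CR_n^\star$ has at least $c\ln^2n/\ln\ln n$ active factors.

(iii) In every optimal $n$-point design, the harmonic mean of the spreads is at most $C(\ln n)^{15/2}$.

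(iv) If all the points of $\Zb_n$ have spread at least $s$, then some design with at most $C(1+n(\ln n)^{15/2}/s)$ points has covering radius at most $\CR(\Zb_n)$.
\end{corollary}

\prf Put $g_0=2\ln n-5\ln\ln n-13$, which exceeds $\max\{6,\ln n\}$ for large $n$. Then $m=\lceil g_0^2\rceil\leq4\ln^2n\leq d$, and Theorem~\ref{Th:count}(\textit{ii}) gives a design with gain at least $g_0$ and at most $400\sqrt2\,\ee^{-13/2}n<n$ points. Hence the optimal gain $g^\star$ is at least $g_0$. Theorem~\ref{Th:count}(\textit{i}) gives $g^\star\leq2\ln(2n)-\ln g^\star\leq2\ln n-\ln\ln n+2$. This proves (\textit{i}).

For a design as in (\textit{ii}) with $k$ active factors, Theorem~\ref{Th:count}(\textit{i}) gives $g_0^2/(17k)\leq\ln(n\ln n)-g_0/2=(7\ln\ln n+13)/2$, whence the bound on $k$. Statement (\textit{iii}) is Theorem~\ref{Th:spread} with $g=g_0$.

For (\textit{iv}), let $g=\max\{6,G(\Zb_n)\}$. By (\textit{i}), $m=\lceil g^2\rceil\leq4\ln^2n\leq d$ for large $n$. Theorem~\ref{Th:count}(\textit{ii}) gives a design with gain at least $g$ and at most $100\,m\sqrt g\,\ee^{g/2}$ points. This number is a constant if $g=6$. Otherwise, $\ee^{g/2}\leq\ee^4g^3\ln^2(2n)\,n/s$ by Theorem~\ref{Th:spread}, and we conclude with $g\leq2\ln n$.
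\carre

\medskip
By (\textit{ii}), the number of factors in Theorem~\ref{Th:main} and Corollary~\ref{C:nested} is optimal up to a factor $\SO(\ln\ln n)$. To illustrate (\textit{iv}), take $n=d^2$ points, each with spread at least a fixed fraction of $d$. However they are chosen and rescaled, $\SO(d(\ln d)^{15/2})$ points achieve a covering radius at least as small.

\section{Conclusions}

The collapse of the optimal two-point design onto one factor is the first case of a general property. For each $n$, an optimal design can be found among a number of factors that does not depend on $d$, and $\SO(\ln^2n)$ factors are enough to match it with $7n$ points. When $d$ is much larger than $(\ln n)^{15/2}$, the covering radius actually penalizes designs whose points vary all the factors by comparable amounts. This supports the preference expressed in \cite{NPR,PZ} for covering quantiles or quantization errors in high dimension. If the covering radius is used there, the exploration of every factor has to be imposed separately.

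Two gaps remain. For large $n$ and unrestricted $d$, the number of factors needed for exact optimality is only known to lie between $c\ln^2n/\ln\ln n$ and $4^n/2$. Also, the coefficient of $\ln\ln n$ in Corollary~\ref{C:opt}(\textit{i}) is only located between 1 and 5.

\appendix
\vspace{0.6cm}
\noindent{\Large\bf Appendix}

\paragraph{Proof of Lemma~\ref{L:sketch}.}
The derivative $H'(y)=2\overline y$ is 2-Lipschitz, so that $H(y+u)\leq H(y)+2\overline yu+u^2$. We also have $\overline y^2\leq H(y)$, and $\cosh(2t)\leq1+(\cosh2-1)t^2\leq1+3t^2$ for $|t|\leq1$.

Add the coordinates of $\zb$ to the sketch one at a time, and let $T_j$ be the value of $T$ after $j$ steps, with $T_0=0$. Condition on the first $j-1$ steps, and denote by $\yb$ the current sketch. For $a\in[0,1]$, the conditional expectation of $\ee^{aT_j}$ is at most
\[
\ee^{aT_{j-1}+az_j^2}\,\frac1k\sum_{b=1}^k\cosh(2a\overline y_bz_j)
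\leq\ee^{aT_{j-1}+az_j^2}\left(1+\frac{3z_j^2T_{j-1}}k\right)
\leq\ee^{az_j^2}\,\ee^{(a+3z_j^2/k)T_{j-1}}\,.
\]
Define $a_d=\ln2$ and $a_{j-1}=a_j+3z_j^2/k$. All these numbers are at most $a_0=\ln2+3\|\zb\|^2/k<1$. Therefore $\Ex\{\ee^{a_jT_j}\}\leq\ee^{a_0z_j^2}\,\Ex\{\ee^{a_{j-1}T_{j-1}}\}$ for every $j$, and $\Ex\{2^{T_d}\}\leq\ee^{a_0\|\zb\|^2}$.
\carre

\paragraph{Proof of Theorem~\ref{Th:count}.}
(\textit{i}) Delete the inactive factors and let $\sg$ be uniform on $\SV_k$. By \eqref{halfspace}, some $\zb\in\mathbb{R}^k$ with $\|\zb\|^2=g$ satisfies $p=\Pr\{\sg^\top\zb\geq g\}\geq1/n$. In particular $g\leq k$, by the Cauchy--Schwarz inequality.

Pinelis \cite{Pinelis} proved that $\Pr\{\sg^\top\ub\geq t\}\leq(2\ee^3/9)\,\Pr\{\xi\geq t\}$ for every unit vector $\ub$ and every $t>0$, where $\xi$ is standard normal. Since $\Pr\{\xi\geq t\}\leq\ee^{-t^2/2}/(t\sqrt{2\pi})$, we get $p\leq2\ee^{-g/2}/\sqrt g$.

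Next, $t\mapsto\ln\cosh\sqrt t$ is concave, and $\ln\cosh u\leq u^2/2-u^4/12+u^6/45\leq u^2/2-u^4/17$ for $|u|\leq1$. Markov's inequality gives
\[
p\leq\ee^{-g}\prod_j\cosh z_j\leq\exp\left(-g+k\ln\cosh\sqrt{g/k}\right)\leq\exp\left(-\frac g2-\frac{g^2}{17k}\right).
\]

(\textit{ii}) Let $\zb=\sqrt{g/m}\,\eb$ with $\eb$ uniform on $\SV_m$, and fix $\sg\in\SV_m$. The event $2\sg^\top\zb-\|\zb\|^2\geq g$ is the event $\sg^\top\eb\geq\sqrt{gm}$; denote its probability by $p$. The interval $[\sqrt{gm},\sqrt{gm}+2\sqrt{m/g}]$ contains at least $\sqrt{m/g}/2$ integers $t$ with the parity of $m$. Each satisfies $t^2/m\leq g+5<m$. The usual Stirling bound on binomial coefficients \cite[Chap.~10, Lemma~7]{MS} gives
\[
\Pr\{\sg^\top\eb=t\}\geq\frac{\ee^{-m\varphi(t/m)}}{\sqrt{2m}}\,,\qquad\varphi(u)=\sum_{\ell\geq1}\frac{u^{2\ell}}{2\ell(2\ell-1)}\leq\frac{u^2}2+\frac{u^4}5\quad(|u|\leq1)\,.
\]
Here $m\varphi(t/m)\leq(g+5)/2+(g+5)^2/(5g^2)\leq g/2+3.52$. Summing over $t$ yields $p\geq\ee^{-g/2}/(100\sqrt g)$.

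Draw $n=\lfloor100\,m\sqrt g\,\ee^{g/2}\rfloor$ independent copies of $\zb$. The probability that $G_V<g$ is at most $2^m\ee^{-np}<1$. Finally $G=G_V$ by \eqref{round}, since $\sqrt{g/m}\leq1/2$.
\carre

\paragraph{A descent lemma.}
Fixing coordinates one after another while protecting a few dangerous rows goes back to Beck and Fiala \cite{BF}; see also \cite{LM}. Combining it with a potential function and an eigenvalue count follows \cite{LRR,BLV}, and Reis and Song \cite{RS} also argue by minimizing a potential. We use a potential of product form, which loses nothing in the leading constant.

For $\ab\in\mathbb{R}^d$ and $\xb\in\SC_d$, let
\[
M_\ab(\xb)=\prod_{j=1}^d(\cosh a_j+x_j\sinh a_j)\,.
\]
This is the expectation of $\ee^{\sg^\top\ab}$ for independent signs $\sigma_j$ with means $x_j$. It is positive, and $\ln M_\ab$ is concave. If $\xb$ belongs to a face whose set of free coordinates is $J$, Jensen's inequality and Hoeffding's lemma give
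\begin{equation}\label{JH}
\xb^\top\ab\ \leq\ \ln M_\ab(\xb)\ \leq\ \xb^\top\ab+\frac12\sum_{j\in J}a_j^2\,.
\end{equation}

\begin{lemma}\label{L:descent}
Let $\SF$ be a face of $\SC_d$ of dimension $k\geq1$, and let $0<\lambda<1$. Let $\Phi=\sum_\ell c_\ell M_{\ab_\ell}^\lambda$ be a finite sum with all $c_\ell>0$, such that each free coordinate of $\SF$ is nonzero in some $\ab_\ell$. Suppose that $\xb$ minimizes $\Phi$ on the subset $\SK$ of $\SF$ defined by finitely many constraints $M_{\bb_i}\leq t_i$. If fewer than $(1-\lambda)k$ constraints are equalities at $\xb$, then $\xb$ belongs to a facet of $\SF$.
\end{lemma}

\prf Suppose that $\xb$ is in the relative interior of $\SF$, and differentiate with respect to the $k$ free coordinates. Let $\bt_\ell$ be the gradient of $\ln M_{\ab_\ell}$ at $\xb$. The Hessian of $\ln M_{\ab_\ell}$ is diagonal, with entries $-\beta_{\ell j}^2$. The Hessian of $\Phi$ is therefore $\lambda(\lambda\Ab-\Db)$, where
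\[
\Ab=\sum_\ell c_\ell M_{\ab_\ell}^\lambda(\xb)\,\bt_\ell\bt_\ell^\top
\]
and $\Db$ is the diagonal part of $\Ab$, which is positive definite by assumption. The matrix $\Db^{-1/2}\Ab\Db^{-1/2}$ is positive semidefinite with trace $k$, so at most $\lambda k$ of its eigenvalues are $\geq1/\lambda$. The Hessian of $\Phi$ is thus negative definite on a subspace of dimension at least $(1-\lambda)k$.

This subspace contains a vector $\yb\neq\ob$ orthogonal to the gradients of all the constraints that are equalities at $\xb$. By concavity of the $\ln M_{\bb_i}$, both points $\xb\pm t\yb$ belong to $\SK$ for small $t>0$. For small $t>0$ we also have $\Phi(\xb+t\yb)+\Phi(\xb-t\yb)<2\Phi(\xb)$, which contradicts minimality.
\carre

\paragraph{Proof of Theorem~\ref{Th:spread}.}
Discard the points equal to $\ob$ and the inactive factors, and rescale the remaining points so that $\|\zb_i\|^2=g$. They may leave the hypercube, which is of no consequence, and their spreads $s_i$ are unchanged. By \eqref{halfspace},
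\begin{equation}\label{covered}
\max_i\sg^\top\zb_i\geq g\qquad\mbox{for every }\sg\in\SV_d\,.
\end{equation}
Put
\[
S=\sum_i\frac1{s_i}\,,\qquad L=\ln(2n)\,,\qquad\lambda=1-\frac2g\geq\frac23\,,\qquad\theta=\ee^{g/2-3}\geq1\,,
\]
and note that $\theta^\lambda\geq\ee^{g/2-4}$. If the theorem fails, then
\begin{equation}\label{small}
2Sg^2L^2/\theta^\lambda<2/g=1-\lambda\,.
\end{equation}
We shall construct a vertex that contradicts \eqref{covered}.

Let $w_i=\ee^{-g/2}M_{\zb_i}$ and $k_i=\min\{d,\lfloor s_i/(g^2L^2)\rfloor\}$. We build faces $\SC_d=\SF_d\supset\SF_{d-1}\supset\cdots\supset\SF_0$, with $\dim\SF_k=k$, and points $\xb^{(k)}\in\SF_k$, starting from $\xb^{(d)}=\ob$. The weight $w_i$ is kept at most $\theta$ until the dimension has dropped to $k_i$. After that, the remaining variation of $\xb^\top\zb_i$ is controlled through
\[
f_i(\xb)=M_{L\zb_i}(\xb)\,\exp\left(-L\,\zb_i^\top\xb^{(k_i)}-L/2\right),
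\]
which is defined as soon as $\xb^{(k_i)}$ is. If $J$ is the set of free coordinates of $\SF_{k_i}$, the Cauchy--Schwarz inequality gives $\sum_{j\in J}z_{ij}^2\leq g\sqrt{k_i/s_i}\leq1/L$. By \eqref{JH},
\begin{equation}\label{start}
w_i(\ob)\leq1\qquad\mbox{and}\qquad f_i(\xb^{(k_i)})\leq1\,.
\end{equation}
Define
\[
\Phi_k=\sum_i\frac{w_i^\lambda}{s_i}+\frac Sn\sum_{i:\,k_i\geq k}f_i^\lambda\,.
\]
We maintain the two properties
\begin{equation}\label{invariant}
\Phi_k(\xb^{(k)})\leq S+\frac Sn\,|\{i:k_i\geq k\}|\,,\qquad w_i(\xb^{(k)})\leq\theta\ \mbox{ whenever }k_i\leq k\,.
\end{equation}
They hold for $k=d$ by \eqref{start}, and the first implies $\Phi_k(\xb^{(k)})\leq2S$.

Assume \eqref{invariant} for some $k\geq1$. Let $\xb^{(k-1)}$ minimize $\Phi_k$ on the compact set
\[
\SK=\{\xb\in\SF_k:\ w_i(\xb)\leq\theta\mbox{ for all $i$ such that }k_i<k\}\,,
\]
which contains $\xb^{(k)}$. Then $\Phi_k(\xb^{(k-1)})\leq\Phi_k(\xb^{(k)})\leq2S$. When $k_i<k$ we have $s_i<kg^2L^2$, so each constraint that is an equality contributes at least $\theta^\lambda/(kg^2L^2)$ to $\Phi_k(\xb^{(k-1)})$. By \eqref{small}, there are fewer than $(1-\lambda)k$ such constraints. Lemma~\ref{L:descent} shows that $\xb^{(k-1)}$ belongs to a facet $\SF_{k-1}$ of $\SF_k$. By \eqref{start}, each new term of $\Phi_{k-1}$ is at most $S/n$ at $\xb^{(k-1)}$. Hence \eqref{invariant} holds for $k-1$.

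At the end, $\sg=\xb^{(0)}$ is a vertex and $\Phi_0(\sg)\leq2S$. For every $i$ we thus have $f_i^\lambda(\sg)\leq2n=\ee^L$, that is,
\[
\zb_i^\top(\sg-\xb^{(k_i)})\leq\frac12+\frac1\lambda\leq2\,.
\]
On the other hand, $w_i(\xb^{(k_i)})\leq\theta$ and \eqref{JH} give $\zb_i^\top\xb^{(k_i)}\leq g/2+\ln\theta=g-3$. Therefore $\sg^\top\zb_i\leq g-1$ for every $i$, in contradiction with \eqref{covered}.
\carre

\begin{thebibliography}{99}\small

\bibitem{Albors} Albors, A., Bhatti, H., Ganjoo, L., Guo, R., Kunisky, D., Mukherjee, R., Stepin, A., Zeng, T.: On the structure of bad science matrices. arXiv:2408.00933 (2024)

\bibitem{BLV} Bansal, N., Laddha, A., Vempala, S.: A unified approach to discrepancy minimization. In: Proc.\ APPROX/RANDOM (2022)

\bibitem{BF} Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Appl.\ Math.\ {\bf 3}, 1--8 (1981)

\bibitem{CCF} Charikar, M., Chen, K., Farach-Colton, M.: Finding frequent items in data streams. In: Proc.\ ICALP (2002)

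\bibitem{CHLL} Cohen, G., Honkala, I., Litsyn, S., Lobstein, A.: Covering Codes. North-Holland (1997)

\bibitem{JMY} Johnson, M.E., Moore, L.M., Ylvisaker, D.: Minimax and maximin distance designs. J.\ Statist.\ Plann.\ Inference {\bf 26}, 131--148 (1990)

\bibitem{Joos} Jo\'os, A.: Covering the unit cube by equal balls. Beitr\"age Algebra Geom.\ {\bf 49}, 599--605 (2008)

\bibitem{KK} Karmarkar, N., Karp, R.M.: The differencing method of set partitioning. Technical report, University of California, Berkeley (1982)

\bibitem{LRR} Levy, A., Ramadas, H., Rothvoss, T.: Deterministic discrepancy minimization via the multiplicative weight update method. In: Proc.\ IPCO (2017)

\bibitem{LM} Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J.\ Comput.\ {\bf 44}, 1573--1582 (2015)

\bibitem{MS} MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)

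\bibitem{NPR} Nogales G\'omez, A., Pronzato, L., Rendas, M.-J.: Incremental space-filling design based on coverings and spacings: improving upon low discrepancy sequences. arXiv:2106.05833 (2021)

\bibitem{Pinelis} Pinelis, I.: Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. Ann.\ Statist.\ {\bf 22}, 357--368 (1994)

\bibitem{PZ} Pronzato, L., Zhigljavsky, A.: Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507 (2026)

\bibitem{RS} Reis, V., Song, Z.: Three standard deviations suffice while one does not. arXiv:2609.34471 (2026)

\bibitem{Schutt} Sch\"utt, C.: Entropy numbers of diagonal operators between symmetric Banach spaces. J.\ Approx.\ Theory {\bf 40}, 121--128 (1984)

\bibitem{Spencer} Spencer, J.: Six standard deviations suffice. Trans.\ Amer.\ Math.\ Soc.\ {\bf 289}, 679--706 (1985)

\bibitem{Steinerberger} Steinerberger, S.: Bad science matrices. arXiv:2402.03205 (2024)

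\bibitem{ZN} Zhigljavsky, A., Noonan, J.: Covering of high-dimensional cubes and quantization. arXiv:2002.06118 (2020)

\end{thebibliography}

\end{document}
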